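\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\spec}{\mathrm{Spec}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{st}{Statement}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Intrinsic volumes and largest projections]{Intrinsic volumes and largest projections of infinite-dimensional convex compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

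\begin{document}

\begin{abstract}
We compare the intrinsic volumes $V_k(K)$ of a convex compact $GB$-set $K$ in a separable Hilbert space with the suprema $D_k(K)$ of the volumes of its $k$-dimensional orthogonal projections. Let $\sigma^2(K)$ be the variance of the distribution on $\{0,1,\ldots\}$ with weights proportional to $V_k(K)$. We prove that, with an absolute constant $C$,
\[
\max_{k\geq 0} D_k(K)\leq \sum_{k\geq 0} V_k(K)\leq e^{C\sigma^2(K)}\max_{k\geq 0} D_k(K).
\]
A consequence is a converse to the Alexandrov--Fenchel inequality for intrinsic volumes, $V_k\leq D_k+C\sqrt{V_{k-1}V_{k+1}}$, whose constant depends neither on the dimension nor on $k$. The key fact is that for a natural random face of a polytope, the variance of its direction is at most $144$ times the variance of its dimension.

A second lower bound for $\sigma^2(K)$ gives $V_1(K)\leq C\sum_{k\geq1}D_k(K)^{1/k}$ for every convex compact set. This removes the logarithmic factor from the Milman--Pisier inequality.
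\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Intrinsic volumes}
Write $B^n$ for the Euclidean unit ball of $\R^n$ and $\kappa_n$ for its volume. The \textit{intrinsic volumes} of a convex compact set $K\subset\R^n$ are determined by the Steiner formula
\[
\Vol_n(K+\lambda B^n)=\sum_{k=0}^n\kappa_{n-k}V_k(K)\lambda^{n-k},\qquad \lambda\geq0 .
\]
They are the mixed volumes of $K$ and $B^n$, normalized so as not to depend on $n$ (see \cite{Sch}). All sets in this paper are non-empty, and $C,C',\ldots$ denote positive absolute constants whose values may change from line to line.

For a convex compact subset $K$ of a separable Hilbert space $H$, Sudakov \cite{Sud} and Chevet \cite{Che} defined $V_k(K)$ as the supremum of $V_k$ over the finite-dimensional convex compact subsets of $K$. The Alexandrov--Fenchel inequality gives \cite{Che,McM}
\begin{equation}\label{AF}
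V_k(K)^2\geq\frac{k+1}{k}\,V_{k-1}(K)V_{k+1}(K),\qquad k\geq1,
\end{equation}
and hence $V_k\leq V_1^k/k!$. So if $V_1(K)<\infty$, then the \textit{Wills functional} $W(K)=\sum_{k\geq0}V_k(K)$ is finite. Following \cite{LMNPT}, we then consider the random variable $Z_K$ with
\[
\mathbf P(Z_K=k)=\frac{V_k(K)}{W(K)},\qquad\text{and put}\qquad \mu(K)=\E Z_K,\quad \sigma^2(K)=\Var Z_K .
\]

Upper bounds for $\sigma^2(K)$ were proved in \cite{LMNPT,LT,AMM}. In particular, \eqref{AF} implies $\sigma^2(K)\leq\mu(K)$, see \cite{AMM}. Equality in \eqref{AF} for all $k$ would make $Z_K$ a Poisson variable, and a variance well below the mean signals that \eqref{AF} is far from equality.

\subsection{Sudakov's and Tsirelson's theorems}
Let $\xi$ be the isonormal process on $H$, that is, the centered Gaussian process whose covariance is the inner product. A set is a \textit{$GB$-set} (a \textit{$GC$-set}) if $\xi$ has a modification with bounded (continuous) realizations on it. Sudakov \cite{Sud} proved that a convex compact set $K$ is a $GB$-set exactly when $V_1(K)<\infty$, and that $V_1(K)=\sqrt{2\pi}\,\E\sup_K\xi$.

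The higher intrinsic volumes are expressed through the \textit{spectrum} $\spec_kK\subset\R^k$, which is the image of $K$ under $k$ independent copies of a natural modification of $\xi$.

\begin{thm}[Tsirelson \cite{Tsi}]\label{tsirelson}
If $K\subset H$ is a convex compact $GB$-set and $k\geq1$, then
\[
V_k(K)=\frac{(2\pi)^{k/2}}{k!\,\kappa_k}\,\E\,\Vol_k(\spec_kK).
\]
\end{thm}

Dospolova \cite{Dos} extended this formula to mixed volumes of $GB$-sets. The numbers $V_k(K)$ also detect continuity. By \eqref{AF}, the ratios $m_k(K)=(k+1)V_{k+1}(K)/V_k(K)$, where $0/0=0$, do not increase. Vitale \cite{Vit01} showed that a convex compact $GB$-set is a $GC$-set if and only if $m_k(K)\to0$.

\subsection{Volumes of projections}
Theorem~\ref{tsirelson} averages the volumes of random $k$-dimensional images of $K$. Dudley \cite{Dud} worked with the largest orthogonal projections instead:
\[
D_k(K)=\sup_{\dim E=k}\Vol_k(K|E),\qquad D_0(K)=1 ,
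\]
where $K|E$ is the projection of $K$ onto the subspace $E$. Projections do not increase intrinsic volumes, so $D_k\leq V_k$. There is no dimension-free converse, since $D_1(B^n)=2$ while $V_1(B^n)$ is of order $\sqrt n$.

Dudley conjectured that a sufficiently fast decay of $D_k(K)$ nevertheless forces the $GC$-property. Milman and Pisier \cite{MP} proved this. We quote a quantitative form of their result (see also \cite{Pis,EMil}).

\begin{thm}[Milman--Pisier]\label{milmanpisier}
If $K\subset H$ is a centrally symmetric convex compact set, then
\[
V_1(K)\leq C\sum_{k\geq1}\log(1+k)\,D_k(K)^{1/k}.
\]
\end{thm}

The logarithm comes from Pisier's estimate of the $K$-convexity constant. Using \cite{MP}, Dospolova, Germanskov and Zaporozhets \cite{DGZ2} showed that $V_k$ and $D_k$ have the same exponent of decay when $K$ is symmetric and the entire function $\lambda\mapsto\sum_kV_k(K)\lambda^k$ has order in $(0,1)$. In \cite{DGZ1} they asked which sequences occur as intrinsic volumes in $H$, and they pointed out that all known dimension-free inequalities between intrinsic volumes follow from \eqref{AF}.

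We ask what can make \eqref{AF} far from equality. One such situation is obvious: if $\dim K=k$, then $V_{k+1}=0$ and $V_k=D_k$. We show that, quantitatively, a large finite-dimensional projection is the only possible cause.

\section{Main results}

\subsection{A converse to the Alexandrov--Fenchel inequality}
Our main theorem says that a single projection accounts for the whole Wills functional, up to a factor that depends only on the variance. Put
\[
\Omega(K)=\max_{k\geq0}D_k(K).
\]

\begin{thm}\label{main}
For every convex compact $GB$-set $K\subset H$,
\[
\Omega(K)\leq W(K)\leq e^{C\sigma^2(K)}\,\Omega(K).
\]
\end{thm}

Mourtada \cite{Mou} determined $\log W(K)$ up to a constant factor in terms of local Gaussian widths and covering numbers. Theorem~\ref{main} determines it up to the additive error $C\sigma^2(K)$. This error can be arbitrarily small even when $\mu(K)$ and $\log W(K)$ are large. Applying the theorem to dilates of $K$ therefore gives information about individual intrinsic volumes.

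\begin{cor}\label{reverse}
For every convex compact $GB$-set $K\subset H$ and every $k\geq1$,
\[
0\leq V_k(K)-D_k(K)\leq C\sqrt{V_{k-1}(K)V_{k+1}(K)} .
\]
\end{cor}

\begin{cor}\label{window}
Let $K\subset H$ be a convex compact $GB$-set, and let $0\leq k<l$. Suppose that $V_l(K)>0$ and
\[
\frac{V_{l+1}(K)}{V_l(K)}\leq\frac12\cdot\frac{V_{k+1}(K)}{V_k(K)} .
\]
Then there is an index $j$ such that $|j-k|\leq C(l-k)$ and $D_j(K)\geq e^{-C(l-k)}V_j(K)>0$.
\end{cor}

Volume estimates in asymptotic convex geometry usually lose a factor exponential in $k$. Corollary~\ref{reverse} has no such loss. In Corollary~\ref{window}, which is of interest when $l-k$ is much smaller than $k$, the loss depends only on $l-k$. These statements are different from the reverse Alexandrov--Fenchel inequalities of \cite{BH}, which bound a mixed volume of several bodies by a product of intrinsic volumes.

\subsection{The dimension of a random face controls its direction}
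For a polytope $K\subset\R^n$ we have $V_k(K)=\sum_{\dim F=k}\gamma(F,K)\Vol_k(F)$, where $\gamma(F,K)$ is the external angle at the face $F$. Choose a random face, with $K$ itself allowed, giving $F$ the probability
\[
\gamma(F,K)\,\Vol_{\dim F}(F)/W(K).
\]
Let $P_K$ be the orthogonal projector onto the linear subspace parallel to this face. Then $\tr P_K$ is distributed as $Z_K$. We write $|\cdot|$ for the Hilbert--Schmidt norm.

\begin{thm}\label{face}
For every $n$ and every polytope $K\subset\R^n$,
\[
\E\,|P_K-\E P_K|^2\leq144\,\Var(\tr P_K).
\]
\end{thm}

Thus, if the random face has nearly constant dimension, then it is nearly parallel to a fixed subspace. Theorem~\ref{main} is deduced by applying this inequality to a sequence of linear images of $K$.

\subsection{The Milman--Pisier inequality without the logarithm}
Because of its constant, Theorem~\ref{main} says little when $\sigma^2(K)$ is close to the Poisson value $\mu(K)$. The next result covers that regime. Put $d_k(K)=D_k(K)^{1/k}$.

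\begin{thm}\label{poisson}
For every convex compact $GB$-set $K\subset H$,
\[
\sigma^2(K)\geq\mu(K)-C\sum_{k\geq1}\log\bigl(1+d_k(K)^{3/2}\bigr).
\]
\end{thm}

Integrating over the dilates of $K$, we obtain the following.

\begin{cor}\label{dudley}
Let $K\subset H$ be a convex compact set.
\begin{enumerate}
\item We have $V_1(K)\leq C\sum_{k\geq1}D_k(K)^{1/k}$.
\item If this series converges, then $K$ is a $GC$-set.
\item For every $\alpha>1$, we have $V_k(K)^{1/k}=O(k^{-\alpha})$ if and only if $D_k(K)^{1/k}=O(k^{-\alpha})$.
\end{enumerate}
\end{cor}

\subsection{Example: rectangular boxes}
Let $K=\prod_i[0,\ell_i]$ with $\sum\ell_i^2<\infty$. The formula for the volume of a zonotope, the Cauchy--Schwarz inequality and the Cauchy--Binet formula give $D_k(K)^2\leq\sum_{i_1<\dots<i_k}\ell_{i_1}^2\cdots\ell_{i_k}^2$. Hence
\begin{equation}\label{box}
\lambda^{2k}D_k(K)^2\leq\prod_i(1+\lambda^2\ell_i^2),\qquad\lambda>0 .
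\end{equation}

Suppose that $\sum\ell_i<\infty$. Then $W(K)=\prod(1+\ell_i)$, and $Z_K$ is a sum of independent Bernoulli variables with parameters $p_i=\ell_i/(1+\ell_i)$. By \eqref{box},
\[
\Omega(K)\leq W(K)\prod_i\bigl(1-2p_i(1-p_i)\bigr)^{1/2}\leq e^{-\sigma^2(K)}\,W(K).
\]
So Theorem~\ref{main} is sharp for every such box, up to the value of $C$. The same is true of Theorem~\ref{face}, because $\E|P_K-\E P_K|^2=\sigma^2(K)$ for a finite-dimensional box.

Suppose instead that $k\ell_k$ does not increase and $k^2\ell_k$ does not decrease. Taking $\lambda=1/\ell_k$ in \eqref{box} gives
\[
D_k(K)^2\leq\ell_k^{2k}\prod_{i\leq k}\frac{2k^4}{i^4}\prod_{i>k}\Bigl(1+\frac{k^2}{i^2}\Bigr)\leq(2e^5\ell_k^2)^k .
\]
Since $V_1(K)=\sum\ell_k$, the two sides of Corollary~\ref{dudley}(1) are comparable for these boxes. In particular, convergence of the series is necessary for them to be $GB$-sets.

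\begin{rem}
We have not optimized the constants. We do not know whether the error term in Corollary~\ref{reverse} can be improved to $CV_{k-1}V_{k+1}/V_k$.
\end{rem}

The remaining sections are arranged as follows. Section~\ref{prelim} reduces the theorems to polytopes and introduces the analytic tools. Theorem~\ref{face} is proved in Section~\ref{faceproof}, and Theorem~\ref{main} with its two corollaries in Section~\ref{mainproof}. Section~\ref{poissonproof} contains the proofs of Theorem~\ref{poisson} and Corollary~\ref{dudley}.

\section{Preliminaries}\label{prelim}

\subsection{Reduction to polytopes}\label{reduction}
Let $K\subset H$ be convex and compact. By the definition of $V_k$ and a diagonal argument, there is an increasing sequence of polytopes $K_m\subset K$ with $V_k(K_m)\uparrow V_k(K)$ for all $k$. If $K$ is a $GB$-set, then $W$, $\mu$ and $\sigma^2$ also converge, because $V_k\leq V_1^k/k!$. Moreover, $D_k(K_m)\leq D_k(K)$. So it suffices to prove Theorem~\ref{poisson} and the upper bound in Theorem~\ref{main} for polytopes in $\R^n$.

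For such a polytope we use three elementary facts. First, a linear map $A\colon\R^n\to\R^k$ factors through the projection onto its row space, so
\begin{equation}\label{image}
\Vol_k(AK)\leq\sqrt{\det AA^T}\,D_k(K).
\end{equation}
Second, the Loomis--Whitney inequality shows that $d_k(K)$ does not increase in $k$. Hence $D_k\leq d_1\cdots d_k$, and
\begin{equation}\label{product}
\sum_{k\geq0}b^{2k}D_k(K)^2\leq\prod_{k\geq1}\bigl(1+b^2d_k(K)^2\bigr),\qquad b>0 .
\end{equation}
Third, differentiating $W(\lambda K)=\sum_k\lambda^kV_k(K)$ gives
\begin{equation}\label{deriv}
\begin{gathered}
\frac{d^2}{d\tau^2}\log W(e^\tau K)=\frac{d}{d\tau}\,\mu(e^\tau K)=\sigma^2(e^\tau K),\\
\lambda^2\frac{d^2}{d\lambda^2}\log W(\lambda K)=\sigma^2(\lambda K)-\mu(\lambda K).
\end{gathered}
\end{equation}

\subsection{The Wills measure}
Fix a polytope $K\subset\R^n$. Let $x(y)$ be the point of $\sqrt{2\pi}K$ nearest to $y\in\R^n$, and put
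\[
u(y)=y-x(y),\qquad\varphi(y)=\tfrac12|u(y)|^2 .
\]
The function $\varphi$ is convex, and its gradient $u$ is Lipschitz. The space $\R^n$ splits into the cells $\sqrt{2\pi}\,\mathrm{relint}\,F+N(F)$, where $N(F)$ is the normal cone at the face $F$. Inside a cell, $x$ is affine and its derivative $P$ is the projector onto the direction of $F$. Hence, almost everywhere,
\[
\nabla^2\varphi=Q:=I-P,\qquad Q^2=Q,\qquad Qu=u .
\]

The integral of $e^{-\varphi}$ over the cell of $F$ is $(2\pi)^{n/2}\gamma(F,K)\Vol_{\dim F}(F)$. Summing over the faces gives the formulas of Hadwiger \cite{Had} and Tsirelson \cite{Tsi}:
\begin{equation}\label{wills}
W(K)=(2\pi)^{-n/2}\int_{\R^n}e^{-\varphi(y)}dy=\E\exp\sup_{z\in\sqrt{2\pi}K}\Bigl(G\cdot z-\frac{|z|^2}2\Bigr),
\end{equation}
where $G$ is a standard Gaussian vector. Let $\nu$ be the probability measure with density proportional to $e^{-\varphi}$. Under $\nu$, the matrix $P$ is distributed as $P_K$, and $Z=\tr P$ as $Z_K$.

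\subsection{Integration by parts}
For a vector, a matrix or a larger array, $|\cdot|^2$ is the sum of the squares of the entries. The inner product and the norm of array-valued functions in $L^2(\nu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The symbol $\nabla^m$ denotes the array of all derivatives of order $m$. For a vector field $v$ our convention is $(\nabla v)_{ba}=\partial_av_b$.

Let $\HH^m$ be the space of functions or arrays whose derivatives of orders $0,\ldots,m$ lie in $L^2(\nu)$. Cutting off and mollifying shows that $C_c^\infty$ is dense in it. The adjoint of $\partial_a$ in $L^2(\nu)$ is
\[
\delta_ag=u_ag-\partial_ag=-e^{\varphi}\partial_a(ge^{-\varphi}),\qquad\text{and}\qquad\partial_b\delta_a=\delta_a\partial_b+Q_{ab}.
\]
For a vector field we write $\delta v=\sum_a\delta_av_a$. The product rule gives, for vector fields $v,w\in C_c^\infty$,
\begin{equation}\label{twodelta}
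\sum_{a,b}\delta_a\delta_b(v_aw_b)=\delta v\,\delta w-v\cdot\nabla\delta w-w\cdot\nabla\delta v+Qv\cdot w+\tr(\nabla v\nabla w).
\end{equation}
Integrating against $\nu$, we get the Bochner identity
\begin{equation}\label{bochner}
\langle\delta v,\delta w\rangle=\langle Qv,w\rangle+\langle\nabla v,(\nabla w)^T\rangle,\qquad\text{so that}\qquad\|\delta v\|^2\leq\|v\|^2+\|\nabla v\|^2 .
\end{equation}
By density, \eqref{bochner} holds for all $v,w\in\HH^1$.

Let $\LL=\delta\nabla=-\Delta+u\cdot\nabla$ be the non-negative self-adjoint operator associated with the form $\|\nabla g\|^2$ on $\HH^1$. It acts on arrays entrywise.

\begin{st}\label{regular}
The domain of $\LL$ is $\HH^2$, and every $g\in\HH^2$ satisfies
\begin{equation}\label{second}
\|\LL g\|^2=\|\nabla^2g\|^2+\|Q\nabla g\|^2 .
\end{equation}
If $f\in\HH^1$ has mean zero, then $f=\LL g$ for a unique $g\in\HH^3$ of mean zero, and
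\begin{equation}\label{third}
\|\nabla^3g\|\leq\|\nabla f\|+\|f\| .
\end{equation}
\end{st}

\begin{proof}
By \eqref{bochner}, $\HH^2$ lies in the domain and \eqref{second} holds there. Conversely, a function $g$ in the domain has locally square integrable second derivatives, by interior regularity for $\Delta$. Let $\chi_R=\chi(\cdot/R)$ be the usual cutoffs. Since $u$ grows linearly, the functions $\LL(\chi_Rg)$ are bounded in $L^2(\nu)$ as $R\to\infty$. Applying \eqref{second} to $\chi_Rg$ shows that $g\in\HH^2$.

A log-concave measure has a positive spectral gap \cite{Bob}, so $\LL g=f$ has a unique solution of mean zero. (The size of the gap plays no role below.) Differentiating the equation gives $\LL\partial_ag=\partial_af-(Q\nabla g)_a$ in the weak sense. Thus $\partial_ag\in\HH^2$, and \eqref{second} yields $\|\nabla^3g\|\leq\|\nabla f\|+\|Q\nabla g\|\leq\|\nabla f\|+\|f\|$.
\end{proof}

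We shall also use the symmetry of the third and fourth distributional derivatives of $\varphi$. It takes the form
\begin{equation}\label{symmetry}
\langle Q_{ab},\delta_lg\rangle=\langle Q_{lb},\delta_ag\rangle,\qquad
\langle Q_{ab},\delta_l\delta_mh\rangle=\langle Q_{lm},\delta_a\delta_bh\rangle ,
\end{equation}
where $g$ is Lipschitz with compact support and $h\in C_c^\infty$. To check \eqref{symmetry}, approximate $ge^{-\varphi}$ in $W^{1,2}(\R^n)$ and $he^{-\varphi}$ in $W^{2,2}(\R^n)$ by their mollifications, and move all derivatives off $\varphi$.

\subsection{The associated diffusion}
Let $\beta$ be a standard Brownian motion in $\R^n$, and let
\begin{equation}\label{sde}
dY_t=-u(Y_t)\,dt+\sqrt2\,d\beta_t,\qquad Y_0=y .
\end{equation}
For $t>0$ the law of $Y_t$ is absolutely continuous, and the semigroup $T_t=e^{-t\LL}$ is given by $T_tg(y)=\E g(Y_t)$.

\begin{st}\label{local}
Let $t>0$ and $g\colon\R^n\to\R^n$.
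\begin{enumerate}
\item If $g$ is bounded and Lipschitz, then $\E|g(Y_t)-\E g(Y_t)|^2\leq2t\,\E|\nabla g(Y_t)|^2$.
\item If $g$ is measurable and $|g|\leq1/2$, then $|\nabla T_tg|^2\leq1/(8t)$ almost everywhere.
\end{enumerate}
\end{st}

\begin{proof}
For a smooth convex potential and smooth $g$, both claims follow by summing over the coordinates of $g$ the local Poincar\'e inequalities \cite[Theorem~4.7.2]{BGL}
\[
2t|\nabla T_tf|^2\leq T_t(f^2)-(T_tf)^2\leq2t\,T_t|\nabla f|^2 .
\]
Mollifications of $\varphi$ are convex, and their gradients tend to $u$ uniformly. So the corresponding solutions of \eqref{sde} converge, and both claims hold for $\varphi$ itself and smooth $g$. Finally, we mollify $g$. For (1) we use the absolute continuity of $Y_t$. For (2) we use that the bound is preserved under $L^1_{\mathrm{loc}}$ limits.
\end{proof}

\section{Proof of Theorem \ref{face}}\label{faceproof}

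In this section $\E$ is the expectation with respect to $\nu$. We smooth the discontinuous matrix field $P$ by setting
\[
M=(1+\LL)^{-1}P=\int_0^\infty e^{-t}\,T_tP\,dt,\qquad\Theta=\|P-M\|^2+\|\nabla M\|^2 .
\]
The field $M\in\HH^2$ is symmetric, $0\preceq M\preceq I$, and $\E M=\E P$. It minimizes $\|P-M'\|^2+\|\nabla M'\|^2$ over all matrix fields $M'\in\HH^1$. Since $\langle P-M,M\rangle=\|\nabla M\|^2$ and $\|P\|^2=\E\tr M=\mu(K)$, we have
\begin{equation}\label{theta}
\Theta=\mu(K)-\langle P,M\rangle,\qquad\E\tr(M-M^2)=\Theta+\|\nabla M\|^2\leq2\Theta .
\end{equation}

The number $\Theta$ measures the local fluctuations of $P$. We first bound it by the variance of $Z$. Then we show that it also controls the global fluctuations of $P$.

\begin{lm}\label{locallemma}
We have $\Theta\leq\sigma^2(K)$.
\end{lm}

\begin{proof}
For a vector field $w\in\HH^1$ put $\ell(w)=\langle u,w\rangle-\langle Q,\nabla w\rangle$. Note that $\delta u=|u|^2-n+Z$ and $\nabla|u|^2=2Qu=2u$. For $w\in C_c^\infty$, identity \eqref{bochner} gives
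\[
\langle Z,\delta w\rangle=\langle\delta u,\delta w\rangle-\langle|u|^2,\delta w\rangle=\langle u,w\rangle+\langle Q,\nabla w\rangle-2\langle u,w\rangle=-\ell(w).
\]
Since $\delta w$ has mean zero, the inequality in \eqref{bochner} shows that the norm of $\ell$ on $\HH^1$ is at most $\sigma(K)$. By the Riesz theorem, there is a vector field $\eta\in\HH^1$ such that
\[
\langle\eta,w\rangle+\langle\nabla\eta,\nabla w\rangle=\ell(w)\quad\text{for all }w\in\HH^1,\qquad\|\eta\|^2+\|\nabla\eta\|^2\leq\sigma^2(K).
\]
From $\E\,\delta u=0$ we get $\|u\|^2=\E\tr Q=\|Q\|^2$. So $\ell(u)=0$, that is, $\langle\eta,u\rangle+\langle\nabla\eta,Q\rangle=0$.

The field $v=u+\eta$ satisfies $\langle\nabla v,\nabla w\rangle=\langle u-\eta,w\rangle$ for all $w\in\HH^1$. Thus $v\in\HH^2$ and $\LL v=u-\eta$. By \eqref{second} and the relations just obtained,
\[
\|\nabla^2v\|^2=\|u-\eta\|^2-\|Q+(\nabla\eta)Q\|^2=\|\eta\|^2-\|(\nabla\eta)Q\|^2\leq\|\eta\|^2 .
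\]
Testing the minimality of $M$ with $M'=I-\nabla v=P-\nabla\eta$, we obtain $\Theta\leq\|\nabla\eta\|^2+\|\eta\|^2\leq\sigma^2(K)$.
\end{proof}

The next lemma is the main step. Its left-hand side contains $Q\Xi$, whereas its right-hand side contains only $\Xi Q$ and derivatives of $\Xi$. In our application $\|\Xi Q\|$ is controlled by \eqref{second}, but no dimension-free bound for $\|Q\Xi\|$ is available.

\begin{lm}\label{swap}
For every $n\times n$ matrix field $\Xi\in\HH^2$ and every vector field $v\in\HH^1$,
\[
\langle Q\Xi,\nabla v\rangle^2\leq7\bigl(\|\Xi Q\|^2+\|\nabla\Xi\|^2+\|\nabla^2\Xi\|^2\bigr)\bigl(\|Qv\|^2+\|\nabla v\|^2\bigr).
\]
\end{lm}

\begin{proof}
By density we may assume that $\Xi$ and $v$ belong to $C_c^\infty$. Put $s_0=\|\Xi Q\|$, $s_1=\|\nabla\Xi\|$ and $s_2=\|\nabla^2\Xi\|$. Consider the divergences of the rows and of the columns of $\Xi$, and their difference:
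\[
f_a=\sum_l\delta_l\Xi_{al},\qquad\zeta_l=\sum_a\delta_a\Xi_{al},\qquad\omega=\zeta-f .
\]
These vector fields are Lipschitz and compactly supported.

Let $w$ be a Lipschitz vector field. Apply the first identity in \eqref{symmetry} to $g=\Xi_{al}w_b$ and sum over $a,b,l$. This gives
$\langle Qf,w\rangle-\langle Q\Xi,\nabla w\rangle=\langle Q\zeta,w\rangle-\langle\Xi Q,(\nabla w)^T\rangle$, or equivalently
\begin{equation}\label{three}
\langle Q\Xi,\nabla w\rangle=\langle\Xi Q,(\nabla w)^T\rangle-\langle Q\omega,w\rangle .
\end{equation}
By \eqref{three} with $w=v$ and the Cauchy--Schwarz inequality, it remains to show that
\begin{equation}\label{omega}
\|Q\omega\|^2\leq6(s_0^2+s_1^2+s_2^2).
\end{equation}

Apply the second identity in \eqref{symmetry} to $h=\Xi_{al}\Xi_{bm}$ and sum over $a,b,l,m$. Expand its left-hand side by \eqref{twodelta} for pairs of rows of $\Xi$, and its right-hand side by \eqref{twodelta} for pairs of columns. The term $\|Q\Xi Q\|^2$ occurs on both sides and cancels, leaving
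\begin{equation}\label{four}
\|Qf\|^2-2\langle Q\Xi,\nabla f\rangle+R_1=\|Q\zeta\|^2-2\langle\Xi Q,(\nabla\zeta)^T\rangle+R_2 ,
\end{equation}
where
\[
R_1=\E\sum_{a,b,l,m}Q_{ab}\,\partial_m\Xi_{al}\,\partial_l\Xi_{bm},\qquad
R_2=\E\sum_{a,b,l,m}Q_{lm}\,\partial_b\Xi_{al}\,\partial_a\Xi_{bm}.
\]
As $Q$ is a projector, $|R_1|,|R_2|\leq s_1^2$. We substitute \eqref{three} with $w=f$ into \eqref{four} and use $\|Q\zeta\|^2-\|Qf\|^2-2\langle Q\omega,f\rangle=\|Q\omega\|^2$. The result is
\begin{equation}\label{five}
\|Q\omega\|^2=2\langle\Xi Q,(\nabla\omega)^T\rangle+R_1-R_2 .
\end{equation}

Put $A=\Xi-\Xi^T$, so that $\omega_m=\sum_b\delta_bA_{bm}$. The commutation rule gives
\[
(\nabla\omega)^T=QA+R,\qquad R_{am}=\sum_b\delta_b\partial_aA_{bm}.
\]
By \eqref{bochner}, $\|R\|^2\leq\|\nabla A\|^2+\|\nabla^2A\|^2\leq4(s_1^2+s_2^2)$. Also,
\[
\langle\Xi Q,QA\rangle=\langle Q\Xi Q,QAQ\rangle\leq2\|Q\Xi Q\|^2\leq2s_0^2 .
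\]
Hence \eqref{five} yields $\|Q\omega\|^2\leq4s_0^2+4s_0\sqrt{s_1^2+s_2^2}+2s_1^2$, and \eqref{omega} follows.
\end{proof}

We also need a pointwise bound for the non-negative definite matrix $\Gamma=\sum_l(\partial_lM)^2$. For a unit vector $e$ we have $|Pe-e/2|=1/2$. Statement~\ref{local}(2) therefore gives
\[
\sqrt{\Gamma e\cdot e}=|\nabla(Me)|\leq\int_0^\infty\frac{e^{-t}}{\sqrt{8t}}\,dt<1
\]
almost everywhere. Thus $\Gamma\preceq I$. In particular, $\nabla M$ is bounded, $\Gamma\in\HH^1$, and
\begin{equation}\label{gamma}
\|\Gamma\|^2\leq\E\tr\Gamma=\|\nabla M\|^2\leq\Theta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{face}]
Put $N=M-\E P$. This symmetric matrix field has mean zero, and $-I\preceq N\preceq I$. By Statement~\ref{regular}, there is a symmetric matrix field $\Phi\in\HH^3$ with $\LL\Phi=N$. For a bounded symmetric matrix field $A$, define
\[
\BB(A)=\E\sum_l\tr(A\,\partial_l\Phi\,\partial_lM).
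\]
Then $\BB(I)=\langle\LL\Phi,M\rangle=\|N\|^2$. Since $I=Q+M+\LL M$, we have
\begin{equation}\label{split}
\|N\|^2=\BB(Q)+\BB(M)+\BB(\LL M).
\end{equation}
We estimate the three terms in turn.

\textbf{The term $\BB(Q)$.} Let $e_1,\ldots,e_n$ be the standard basis, and put $\Xi_i=\nabla(\Phi e_i)$ and $v_i=Me_i$. Then $\BB(Q)=\sum_i\langle Q\Xi_i,\nabla v_i\rangle$. By \eqref{second} and \eqref{third},
\[
\sum_i\bigl(\|\Xi_iQ\|^2+\|\nabla\Xi_i\|^2+\|\nabla^2\Xi_i\|^2\bigr)=\|N\|^2+\|\nabla^3\Phi\|^2\leq2\bigl(\|N\|+\sqrt\Theta\bigr)^2 .
\]
Since $QM=Q(M-P)$, we also have $\sum_i(\|Qv_i\|^2+\|\nabla v_i\|^2)\leq\Theta$. Lemma~\ref{swap} and the Cauchy--Schwarz inequality give
\[
\BB(Q)\leq4\bigl(\|N\|+\sqrt\Theta\bigr)\sqrt\Theta .
\]

\textbf{The term $\BB(M)$.} All the matrices involved are symmetric, so
\[
\tr(M\,\partial_l\Phi\,\partial_lM)=\tfrac12\tr\bigl(\partial_l\Phi\,\partial_l(M^2)\bigr).
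\]
Using $M-M^2\succeq0$ and \eqref{theta}, we obtain
\[
\BB(M)=\tfrac12\langle N,M^2\rangle=\tfrac12\|N\|^2-\tfrac12\langle N,M-M^2\rangle\leq\tfrac12\|N\|^2+\Theta .
\]

\textbf{The term $\BB(\LL M)$.} Suppose for the moment that $\Phi$ is an arbitrary symmetric field in $C_c^\infty$. Integration by parts gives
\[
\BB(\LL M)=\E\sum_{l,m}\tr(\partial_mM\,\partial_l\partial_m\Phi\,\partial_lM)+\E\sum_{l,m}\tr(\partial_mM\,\partial_l\Phi\,\partial_l\partial_mM).
\]
By symmetry, the second term equals $\frac12\langle\nabla\Phi,\nabla\Gamma\rangle$. Hence
\[
\BB(\LL M)=\E\sum_{l,m}\tr(\partial_l\partial_m\Phi\,\partial_lM\,\partial_mM)+\tfrac12\langle\LL\Phi,\Gamma\rangle .
\]
Both sides are continuous in $\Phi\in\HH^2$, because $\nabla M$ and $\LL M$ are bounded. So the identity holds for our field $\Phi$. Now $\sum_{l,m}|\partial_lM\,\partial_mM|^2=\tr\Gamma^2$, and $\|\nabla^2\Phi\|\leq\|N\|$ by \eqref{second}. With \eqref{gamma}, this yields
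\[
\BB(\LL M)\leq\|N\|\sqrt\Theta+\tfrac12\Theta .
\]

Substituting the three estimates into \eqref{split}, we get $\|N\|^2\leq10\|N\|\sqrt\Theta+11\Theta$, and so $\|N\|\leq11\sqrt\Theta$. Therefore
\[
\|P-\E P\|\leq\|P-M\|+\|N\|\leq12\sqrt\Theta ,
\]
and Lemma~\ref{locallemma} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{mainproof}

\subsection{Linear images of a polytope}
For a symmetric matrix $A$, let $\det_PA$ be the determinant of $PAP$ restricted to the range of $P$, with the value $1$ if $P=0$. The map used in the next proof is known in optimization as the normal map \cite{Rob}.

\begin{lm}\label{linear}
Let $K\subset\R^n$ be a polytope. For every symmetric matrix $S$,
\begin{equation}\label{tangent}
\log W(e^SK)\geq\log W(K)+\tr(S\,\E P_K).
\end{equation}
For every orthogonal projector $\Pi$ of rank $j$,
\begin{equation}\label{shadow}
\Vol_j(\Pi K)\geq W(K)\bigl(1-\E|P_K-\Pi|^2\bigr).
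\end{equation}
\end{lm}

\begin{proof}
Let $A$ be positive definite, and consider the piecewise affine map $\Upsilon(y)=u(y)+Ax(y)$. The nearest point map satisfies $(u(y)-u(y'))\cdot(x(y)-x(y'))\geq0$. If $\Upsilon(y)=\Upsilon(y')$, then taking the inner product with $x(y)-x(y')$ gives $x(y)=x(y')$, and hence $y=y'$. So $\Upsilon$ is injective.

The Jacobian of $\Upsilon$ is $\det(Q+AP)=\det_PA$, and $\dist(\Upsilon(y),\sqrt{2\pi}AK)\leq|u(y)|$. A change of variables in the integral \eqref{wills} for $AK$ gives
\begin{equation}\label{detbound}
W(AK)\geq W(K)\,\E\,{\det}_PA .
\end{equation}
By continuity, \eqref{detbound} holds for all non-negative definite $A$.

Let $(v_i)$ be an orthonormal eigenbasis of $Pe^SP$ in the range of $P$. By Jensen's inequality,
\[
{\det}_Pe^S=\prod_i(e^Sv_i\cdot v_i)\geq\prod_ie^{Sv_i\cdot v_i}=e^{\tr SP}.
\]
Inserting this in \eqref{detbound} and using Jensen's inequality again proves \eqref{tangent}.

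Next take $A=t\Pi$ in \eqref{detbound}, divide by $t^j$, and let $t\to\infty$. We obtain
\[
\Vol_j(\Pi K)\geq W(K)\,\E\bigl[\mathbf 1_{\{Z=j\}}{\det}_P\Pi\bigr].
\]
Note that $|P-\Pi|^2=\tr P(I-\Pi)+\tr Q\Pi$. The two terms are non-negative, and their difference is $Z-j$. So $|P-\Pi|^2\geq1$ if $Z\neq j$. If $Z=j$, then $\det_P\Pi\geq1-\tr P(I-\Pi)\geq1-|P-\Pi|^2$, because the eigenvalues of $P\Pi P$ lie in $[0,1]$. This proves \eqref{shadow}.
\end{proof}

\subsection{The iteration}
For a polytope $K\subset\R^n$, let $p_1,\ldots,p_n$ be the eigenvalues of $\E P_K$. Let $\Pi$ be the spectral projector of $\E P_K$ for the eigenvalues greater than $1/2$, and let $j$ be its rank. Put
\[
\varepsilon(K)=\E|P_K-\Pi|^2=\sum_i\min(p_i,1-p_i),\qquad\rho(K)=\log\frac{W(K)}{\Omega(K)} .
\]
Since $\E|P_K-\E P_K|^2=\sum_ip_i(1-p_i)$, Theorem~\ref{face} gives
\begin{equation}\label{epsbound}
\varepsilon(K)\leq288\,\sigma^2(K).
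\end{equation}
By \eqref{shadow},
\begin{equation}\label{terminal}
\rho(K)\leq-\log(1-\varepsilon(K))\qquad\text{if }\varepsilon(K)<1 .
\end{equation}
This settles the case of a small variance. We reduce the general case to it by stretching $K$ along the range of $\Pi$ and compressing it in the orthogonal directions.

\begin{lm}\label{step}
Let $T=1152$. For every polytope $K\subset\R^n$ there is a polytope $K'\subset\R^n$ such that
\[
\varepsilon(K')\leq\varepsilon(K)/2\qquad\text{and}\qquad\rho(K)\leq\rho(K')+2T\varepsilon(K).
\]
\end{lm}

\begin{proof}
For $s,t\geq0$ put
\[
K_{s,t}=e^{s\Pi-t(I-\Pi)}K,\qquad\Psi(s,t)=\log W(K_{s,t})-\log W(K)-js .
\]
We claim that
\begin{equation}\label{psi}
-\max(s,t)\,\varepsilon(K)\leq\Psi(s,t)\leq0 .
\end{equation}
The lower bound is \eqref{tangent} for $K$ and $S=s\Pi-t(I-\Pi)$. The upper bound is \eqref{tangent} for $K_{s,t}$ and $-S$, since $\tr(SP)\leq js$ for every orthogonal projector $P$. Also, any product of singular values of $e^S$ is at most $e^{js}$, so \eqref{image} gives
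\begin{equation}\label{omegagrowth}
\Omega(K_{s,t})\leq e^{js}\,\Omega(K).
\end{equation}

Consider $h(\tau)=\Psi(T+\tau,T-\tau)$ for $|\tau|\leq T$. Since $K_{T+\tau,T-\tau}=e^\tau K_{T,T}$, formula \eqref{deriv} shows that $h''(\tau)=\sigma^2(K_{T+\tau,T-\tau})$. By the mean value theorem and \eqref{psi}, there is $\tau\in[-T,T]$ with
\[
T^2h''(\tau)=h(T)+h(-T)-2h(0)\leq2T\varepsilon(K).
\]
Take $K'=K_{T+\tau,T-\tau}$. Inequality \eqref{epsbound} for $K'$ gives $\varepsilon(K')\leq576\,\varepsilon(K)/T=\varepsilon(K)/2$. Finally, \eqref{omegagrowth} and \eqref{psi} give $\rho(K')-\rho(K)\geq h(\tau)\geq-2T\varepsilon(K)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The first inequality follows from $D_k\leq V_k$. For the second we may assume that $K$ is a polytope. Iterating Lemma~\ref{step}, we obtain polytopes $K_m$ with
\[
\varepsilon(K_m)\leq2^{-m}\varepsilon(K),\qquad\rho(K)\leq\rho(K_m)+4T\varepsilon(K).
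\]
By \eqref{terminal}, $\rho(K_m)\to0$. Hence $\rho(K)\leq4T\varepsilon(K)\leq C\sigma^2(K)$ by \eqref{epsbound}.
\end{proof}

\subsection{Individual intrinsic volumes}
Denote the constant of Theorem~\ref{main} by $C_0$. We may assume that $C_0\geq1$.

\begin{proof}[Proof of Corollary \ref{reverse}]
If $V_{k+1}=0$, then $\dim K\leq k$ and $V_k=D_k$. Otherwise put $\epsilon=\sqrt{V_{k-1}V_{k+1}}/V_k$. We prove the inequality with $C=24C_0+1$. It is trivial if $C\epsilon\geq1$, so assume that $C\epsilon<1$.

The inequality is homogeneous, so we may dilate $K$ to have $V_{k-1}=V_{k+1}=\epsilon V_k$. By \eqref{AF}, $V_i\leq\epsilon^{|i-k|}V_k$ for all $i$. Since $\epsilon<1/2$,
\[
\sigma^2(K)\leq\E(Z_K-k)^2\leq2\sum_{i\geq1}i^2\epsilon^i\leq24\epsilon .
\]
Theorem~\ref{main} gives $\Omega(K)\geq(1-24C_0\epsilon)V_k>\epsilon V_k$. For $i\neq k$ we have $D_i\leq V_i\leq\epsilon V_k$. Therefore $\Omega(K)=D_k$, and $V_k-D_k\leq24C_0\,\epsilon V_k$.
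\end{proof}

\begin{proof}[Proof of Corollary \ref{window}]
Put $q=2^{1/4}$, and dilate $K$ so that $V_{k+1}/V_k=q^2$. Then $V_{l+1}/V_l\leq q^{-2}$. By \eqref{AF}, for all $\lambda\in[1/q,q]$ and all $i\geq0$,
\begin{equation}\label{tails}
\frac{\lambda^iV_i(K)}{W(\lambda K)}\leq q^{-\dist(i,[k,l])} .
\end{equation}
Hence $\mu(qK)-\mu(K/q)\leq l-k+C$. By \eqref{deriv}, some $\lambda\in[1/q,q]$ satisfies $\sigma^2(\lambda K)\leq C'(l-k)$. For this $\lambda$, Theorem~\ref{main} provides an index $j$ with
\[
\lambda^jV_j(K)\geq\lambda^jD_j(K)\geq e^{-C_0C'(l-k)}W(\lambda K)\geq e^{-C_0C'(l-k)}\lambda^jV_j(K).
\]
Comparing with \eqref{tails}, we get $\dist(j,[k,l])\leq C_0C'(l-k)/\log q$.
\end{proof}

\section{Proof of Theorem \ref{poisson}}\label{poissonproof}

Let $K\subset\R^n$ be a polytope. By \eqref{theta} and Lemma~\ref{locallemma},
\begin{equation}\label{deficit}
\mu(K)-\sigma^2(K)\leq\langle P,M\rangle=2\int_0^\infty e^{-2t}\,\|T_tP\|^2\,dt .
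\end{equation}
Here it is essential that the constant in Lemma~\ref{locallemma} is exactly $1$. We shall bound the eigenvalues of the matrix $T_tP(y)$, uniformly in $y$, by comparing two estimates for the Wills functional of a projection of $K$.

The first estimate uses an integration by parts formula of Wang \cite{Wang}. It also uses the completion of a stochastic integral to a Gaussian vector, a device that appears in \cite{EL}. We include both arguments.

\begin{lm}\label{lower}
Let $y\in\R^n$, $t>0$, and $a=\bigl(\sqrt{2t}\,(1+t)\bigr)^{-1}$. For every orthogonal projector $\Pi$,
\[
\tr\bigl(\Pi\,T_tP(y)\bigr)\leq2(1+t)^2\log W(a\Pi K).
\]
\end{lm}

\begin{proof}
Let $Y$ solve \eqref{sde}, and fix $v\in\R^n$. The process $Y_s+\epsilon sv/t$, $0\leq s\leq t$, solves the same equation with $d\beta_s$ replaced by $d\beta_s+h^\epsilon_s\,ds$, where
\[
h_s^\epsilon=\frac1{\sqrt2}\Bigl(\frac{\epsilon v}t+u\Bigl(Y_s+\frac{\epsilon sv}t\Bigr)-u(Y_s)\Bigr).
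\]
The processes $h^\epsilon/\epsilon$ are adapted and uniformly bounded. By Girsanov's theorem, for every bounded Lipschitz function $g$,
\[
\E g(Y_t)=\E\Bigl[g(Y_t+\epsilon v)\exp\Bigl(-\int_0^th_s^\epsilon\cdot d\beta_s-\frac12\int_0^t|h_s^\epsilon|^2ds\Bigr)\Bigr].
\]
For each $s>0$, the functions $u$ and $g$ are almost surely differentiable at $Y_s$. So we may differentiate at $\epsilon=0$, which gives
\begin{equation}\label{ibp}
\E\nabla g(Y_t)=\E\Bigl[g(Y_t)\int_0^tA_s\,d\beta_s\Bigr],\qquad A_s=\frac{I+sQ(Y_s)}{\sqrt2\,t}.
\end{equation}

We have $0\preceq A_s\preceq cI$ with $c=(1+t)/(\sqrt2\,t)$. Let $\beta'$ be a Brownian motion independent of $\beta$. By L\'evy's characterization of Brownian motion,
\[
G=\frac1{c\sqrt t}\Bigl(\int_0^tA_s\,d\beta_s+\int_0^t(c^2I-A_s^2)^{1/2}\,d\beta'_s\Bigr)
\]
is a standard Gaussian vector. The second integral has conditional mean zero given $\beta$.

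Put $X=\Pi\bigl(x(Y_t)-\E x(Y_t)\bigr)$ and $m=\tr(\Pi\,T_tP(y))$. Formula \eqref{ibp}, applied to the coordinates of $X$, and Statement~\ref{local}(1) give
\[
\E\,G\cdot X=\frac m{c\sqrt t},\qquad\E|X|^2\leq2t\,\E|\Pi P(Y_t)|^2=2tm .
\]
The vector $aX$ lies in a fixed translate of $\sqrt{2\pi}\,a\Pi K$, and $W$ is translation invariant. By \eqref{wills} and Jensen's inequality,
\[
\log W(a\Pi K)\geq a\,\E\,G\cdot X-\frac{a^2}2\,\E|X|^2\geq\frac m{(1+t)^2}-\frac m{2(1+t)^2}.\qedhere
\]
\end{proof}

For the second estimate, put $\Lambda(b)=\sum_{k\geq1}\log\bigl(1+b^2d_k(K)^2\bigr)$.

\begin{lm}\label{upper}
For every orthogonal projector $\Pi$ of rank $r$ and all $a,b>0$,
\[
2\log W(a\Pi K)\leq\frac{2ra^2}{b^2}+\Lambda(b).
\]
\end{lm}

\begin{proof}
Identify the range of $\Pi$ with $\R^r$, and let $1\leq k\leq r$. The spectrum $\spec_k(\Pi K)$ is the image of $\Pi K$ under a standard Gaussian $k\times r$ matrix $A$, and $\E\det AA^T=r!/(r-k)!\leq r^k$. Log-convexity of the gamma function gives $k!\,\kappa_k^2\geq\pi^k$. Hence, by Theorem~\ref{tsirelson} and \eqref{image},
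\[
V_k(\Pi K)\leq\frac{(2\pi r)^{k/2}}{k!\,\kappa_k}\,D_k(K)\leq\Bigl(\frac{(2r)^k}{k!}\Bigr)^{1/2}D_k(K).
\]
The Cauchy--Schwarz inequality yields $W(a\Pi K)^2\leq e^{2ra^2/b^2}\sum_kb^{2k}D_k(K)^2$. It remains to apply \eqref{product}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poisson}]
Fix $y\in\R^n$, $t>0$ and $\theta\in(0,1)$. Let $\Pi$ be the spectral projector of $T_tP(y)$ for the eigenvalues greater than $\theta$, and let $r(\theta)$ be its rank. Lemmas~\ref{lower} and~\ref{upper} with $b=\sqrt{2/(t\theta)}$ give
\[
\theta\,r(\theta)\leq\frac{r(\theta)}{tb^2}+(1+t)^2\Lambda(b)=\frac{\theta\,r(\theta)}2+(1+t)^2\Lambda(b).
\]
The eigenvalues of $T_tP(y)$ lie in $[0,1]$, so
\begin{equation}\label{pointwise}
|T_tP(y)|^2=\int_0^12\theta\,r(\theta)\,d\theta\leq4(1+t)^2\int_0^1\Lambda\bigl(\sqrt{2/(t\theta)}\bigr)\,d\theta .
\end{equation}
For $z,w\geq0$ we have $1+z^2\leq(1+z^{3/2})^{4/3}$ and $1+wz\leq(1+z)^{1+w}$. Therefore
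\[
\Lambda(b)\leq\tfrac43\,(1+b^{3/2})\sum_{k\geq1}\log\bigl(1+d_k(K)^{3/2}\bigr).
\]
Insert this in \eqref{pointwise}, and then use \eqref{deficit}. The function $e^{-2t}(1+t)^2(1+(t\theta)^{-3/4})$ is integrable on $(0,\infty)\times(0,1)$, so the theorem holds for polytopes. By Subsection~\ref{reduction} it holds for all convex compact $GB$-sets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dudley}]
Let $L\subset K$ be a polytope, and put $g(\lambda)=\log W(\lambda L)$. Then $g(0)=0$, $g'(0)=V_1(L)$, and $g'(\lambda)\to0$ as $\lambda\to\infty$. By \eqref{deriv} and Theorem~\ref{poisson},
\[
g'(\lambda)\leq\psi(\lambda):=C\int_\lambda^\infty\sum_{k\geq1}\log\bigl(1+(s\,d_k(K))^{3/2}\bigr)\frac{ds}{s^2}.
\]
The integral $\int_0^\infty s^{-2}\log(1+s^{3/2})\,ds$ is finite, so $\psi(0)=C'\sum_kd_k(K)$. Taking the supremum over $L$ proves (1), and it also gives
\begin{equation}\label{growth}
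\log W(\lambda K)\leq\int_0^\lambda\psi(s)\,ds .
\end{equation}

If $\sum_kd_k(K)<\infty$, then $K$ is a $GB$-set and $\psi(\lambda)\to0$ as $\lambda\to\infty$. So $\log W(\lambda K)=o(\lambda)$. On the other hand, $m=\lim_km_k(K)$ satisfies $V_k(K)\geq m^k/k!$, whence $W(\lambda K)\geq e^{m\lambda}$. Thus $m=0$, and Vitale's criterion gives (2).

Finally, suppose that $d_k(K)=O(k^{-\alpha})$ with $\alpha>1$. After a dilation we may assume that $d_k(K)\leq k^{-\alpha}$. Then
\[
\sum_{k\geq1}\log\bigl(1+(s\,d_k(K))^{3/2}\bigr)\leq\int_0^\infty\log\bigl(1+(sz^{-\alpha})^{3/2}\bigr)\,dz=c_\alpha s^{1/\alpha}.
\]
By \eqref{growth}, $\lambda^kV_k(K)\leq W(\lambda K)\leq\exp(c'_\alpha\lambda^{1/\alpha})$, where $c_\alpha$ and $c'_\alpha$ depend only on $\alpha$. The choice $\lambda=k^\alpha$ gives $V_k(K)^{1/k}=O(k^{-\alpha})$. The converse implication in (3) follows from $D_k\leq V_k$.
\end{proof}

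\end{document}
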